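# Self-Predictive Learning Recovers the Latent State: Global Convergence without Symmetry or Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning trains a representation to predict its own future, with a stop-gradient on the target. Existing convergence results for these dynamics use a linear predictor together with a symmetric transition matrix or a symmetrized objective. We remove both restrictions. For a nonlinear controlled system observed among Gaussian distractors of any magnitude, we prove that a linear encoder with an unrestricted nonlinear predictor recovers the latent state exactly, from almost every initialization, whenever the representation is at least as wide as that state. The time required is polynomial in the observation dimension. The guarantee allows a target network with any update rate, finite learning rates, minibatches and inexact predictors. The same mechanism gives global convergence of the tabular dynamics on every low-rank MDP. We also show that a width condition is unavoidable: with one dimension fewer than the rank, the tabular dynamics can robustly simulate an arbitrary dynamical system.

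## 1. Introduction

Many reinforcement learning (RL) agents and world models learn an encoder $\phi$ and a predictor $p$ by reducing

$$\big\|p(\phi(x),a)-\operatorname{sg}(\phi(x'))\big\|^2,$$

where $(x,a,x')$ is a transition and $\operatorname{sg}$ stops the gradient (Schwarzer et al., 2021, following Grill et al., 2020). The hope is that $\phi$ will retain the state of the environment and that $p$ will become a model of its dynamics. The objective alone cannot justify this hope, because a constant encoder minimizes it.

Tang et al. (2022) located an explanation in the optimization. With a fast predictor, the Gram matrix of a linear encoder is conserved. When the predictor is linear and the transition matrix is symmetric, a spectral objective also increases. Three questions remained. A conserved Gram matrix is compatible with encoding only noise, so what protects the *information* in the representation? Does learning converge in irreversible, controlled environments, where the update is in general not a gradient? And what happens with nonlinear predictors, which are the ones used in practice? Our contributions address all three.

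**A monotonicity law.** Every principal angle between the representation and the latent state is non-increasing during training (Theorem 1). This holds however the prediction target moves, so symmetry plays no part.

**Global convergence with a nonlinear predictor.** If the representation is at least as wide as the latent state, all these angles tend to zero and the predictor becomes the true mean dynamics (Theorem 2). We extend the result to a stochastic algorithm and to temporally correlated distractors (Section 4).

**A width threshold for the tabular dynamics.** A sufficiently wide representation converges on every low-rank MDP (Theorem 5). One dimension below the rank, the ODE of Tang et al. can follow any prescribed vector field on a ball, on an open set of initializations and transition matrices (Theorem 6).

## 2. Background

### 2.1 A latent system observed among distractors

Observations lie in $\mathbb R^n$, the action set is finite, and transitions are drawn from a fixed distribution. In orthonormal coordinates unknown to the learner,

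$$x=(s,\sigma\xi),\qquad x'=(s',\sigma\xi').$$

Here $s,s'\in\mathbb R^r$ are latent states, $\xi,\xi'\in\mathbb R^{n-r}$ are distractors, and $\sigma>0$ is arbitrary. The algorithms below commute with rotations, so we work in these coordinates. Let $f(s,a)=\mathbb E[s'\mid s,a]$.

**Assumption 1 (Distractors).** The vectors $\xi,\xi'$ are independent standard Gaussians, independent of $(s,a,s')$.

**Assumption 2 (Regularity).** The pair $(s,a)$ has density $\mu_a(s)=\mathcal N(s;0,\Gamma)\,e^{w_a(s)}$ with $\Gamma\succ0$. The functions $w_a$ and $f(\cdot,a)$ are smooth, with bounded derivatives of each positive order, and $\mathbb E|s'|^4<\infty$.

**Assumption 3 (Minimality).** There is no $u\ne0$ with $\partial_u f(s,a)=0$ for all $s,a$.

For example, let $s'=F(s,a)+\mathcal N(0,\Gamma)$, where $F$ and its derivatives are bounded, and suppose that $s$ itself results from a transition. Then Assumption 2 holds for every policy whose log-probabilities have bounded derivatives. Assumption 3 says that every latent direction matters for prediction somewhere.

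If $x$ is an unknown invertible linear mixture of $(s,\xi)$, whitening puts it in the form above. Whitening is the counterpart of the uniform state distribution assumed in tabular analyses.

### 2.2 Self-predictive learning

The encoder is $z=\Phi^Tx$ with $\Phi\in\mathbb R^{n\times k}$, and $\Psi$ is the target encoder. The loss is

$$L(\Phi,p;\Psi)=\tfrac12\,\mathbb E\,\big|p(\Phi^Tx,a)-\Psi^Tx'\big|^2 .$$

We study the two-timescale dynamics

$$p_t=\arg\min_p L(\Phi_t,p;\Psi_t),\qquad \dot\Phi_t=-\nabla_\Phi L(\Phi_t,p_t;\Psi_t),\qquad \dot\Psi_t=\beta(\Phi_t-\Psi_t), \tag{1}$$

with $\Phi_0^T\Phi_0=I$ and $\Psi_0=\Phi_0$. The minimum is over **all** measurable predictors. It is attained by a unique smooth function (Appendix A). We allow $\beta=\infty$, meaning $\Psi_t=\Phi_t$.

In Sections 3 and 4 we take $r\le k\le n$. Write $\Phi=\binom ZN$, where $Z\in\mathbb R^{r\times k}$ holds the weights on the state and $N$ those on the distractors. Let $\theta_1\le\dots\le\theta_r$ be the principal angles between $\operatorname{span}\Phi$ and $\mathbb R^r\times\{0\}$, and set

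$$d(\Phi)=\sum_{i=1}^r\sin^2\theta_i,\qquad \gamma(\Phi)=\cos^2\theta_r,\qquad \gamma_0=\gamma(\Phi_0).$$

For orthonormal $\Phi$, the cosines are the singular values of $Z$ and $d(\Phi)=\|N\|_F^2-(k-r)$. If $d(\Phi)=0$, then $s=Zz$ exactly.

## 3. Understanding the learning dynamics with a nonlinear predictor

### 3.1 Non-collapse of the latent state

Let $\nabla p$ be the Jacobian of $p$ in $z$.

**Theorem 1.** *Under Assumptions 1 and 2, the solution of (1) exists for all $t\ge0$, satisfies $\Phi_t^T\Phi_t=I$, and obeys*

$$\dot N_t=-\sigma^2N_tJ_t,\qquad J_t=\mathbb E\big[\nabla p_t^T\nabla p_t\big]\succeq0 .$$

*Consequently, every principal angle $\theta_i(\Phi_t)$ is non-increasing.*

The first identity is the conservation law of Tang et al., here for a nonlinear predictor. The second says that the distractor weights contract. Together they force every singular value of $Z_t$ to be non-decreasing. A latent direction that is faintly visible at initialization can therefore never be lost.

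### 3.2 Self-predictive learning as latent state recovery

**Theorem 2.** *Under Assumptions 1–3 there are constants $C,q$, depending only on the law of $(s,a,s')$ and on $\sigma$, with the following property. For all $n\ge k\ge r$, all $\beta\in(0,\infty]$, every orthonormal $\Phi_0$ with $\gamma_0>0$, and every $\varepsilon\in(0,1)$,*

$$d(\Phi_t)\le\varepsilon\qquad\text{whenever}\qquad t\ge C\Big(\gamma_0^{-q}+\beta^{-2}\gamma_0^{-2}+\log\frac1\varepsilon\Big).$$

*Moreover, $\Phi_t$ and $\Psi_t$ have a common limit $\Phi_\infty$, at which*

$$s=Z_\infty z,\qquad p_\infty(z,a)=Z_\infty^Tf(Z_\infty z,a).$$

*For uniformly random $\Phi_0$, we have $\gamma_0>0$ almost surely. With probability at least $1-\alpha$ we have $\gamma_0\ge c/n$, where $c>0$ depends only on $r$ and $\alpha$.*

The encoder thus identifies the state linearly and the predictor identifies the mean dynamics, although the predictor was given no structure. The remaining $k-r$ directions of the representation contain noise, which the predictor ignores. By comparison, for large $\sigma$ and $n\ge k+r$, the top $k$ principal components of $x$ contain only distractors.

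**Remarks on the proof.** By Theorem 1, $d(\Phi_t)$ decreases at a rate given by the sensitivity of the prediction to the distractors. Learning could therefore stall for two reasons.

First, the predictor might ignore the distractors while still missing part of the state. We exclude this by testing its residual against an unbiased estimator of a polynomial approximation of $f$. Such an estimator exists because no angle can reach $\pi/2$. The exponent $q$ is one more than the degree of the polynomial.

Second, the target might lose a latent direction, since an average of full-rank matrices can be singular. We show that the target is close to singular only for a bounded total time.

## 4. Extensions of the convergence theorem

**Finite learning rates, samples and inexact predictors.** Start from an orthonormal $\Phi_0=\Psi_0$ with $\gamma_0>0$, and let $0<\eta\beta\le1$.

> **Algorithm 1.** For $t=0,\dots,T-1$:
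> 1. Fit any predictor $\hat p_t$ that is $\Lambda$-Lipschitz in $z$ and satisfies $L(\Phi_t,\hat p_t;\Psi_t)\le\min_pL(\Phi_t,p;\Psi_t)+\delta^2$.
> 2. Draw $B$ fresh independent transitions. Let $\hat v_t$ be the average of $x(\Psi_t^Tx'-\hat p_t)^T\nabla\hat p_t$ over them.
> 3. Set $\Phi_{t+1}=\Phi_t+\eta\hat v_t$ and $\Psi_{t+1}=(1-\eta\beta)\Psi_t+\eta\beta\,\Phi_{t+1}$.

**Theorem 3.** *Under Assumptions 1–3 there is a constant $C_*$, depending only on the law of $(s,a,s')$ and on $\sigma$, with the following property. Let $R=\max\{C_*,n,\Lambda,\beta^{-1},\gamma_0^{-1},\varepsilon^{-1},\alpha^{-1}\}$. If*

$$\eta,\delta\le R^{-C_*},\qquad T=\lceil R^{q+5}/\eta\rceil,\qquad B\ge R^{C_*}T,$$

*then $d(\Phi_T)\le\varepsilon$ with probability at least $1-\alpha$.*

Polynomially many updates and encoder samples therefore suffice, with no normalization or regularizer. Step 1 is an assumed regression subroutine. It may use any architecture, and it needs accuracy only in the loss, not in the derivatives. The optimal predictor is itself Lipschitz (Lemma 1), so the requirement can be met.

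**Temporally correlated distractors.** Distractors may also be predictable, provided they decorrelate faster than the state.

**Theorem 4.** *Keep Assumption 2. In Assumption 1, let $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\xi''$ with $\xi''$ a fresh standard Gaussian and $0<\rho<1$. Suppose that for some $\lambda>\rho$,*

$$\langle f(s,a)-f(\tilde s,a),\,s-\tilde s\rangle\ge\lambda|s-\tilde s|^2\quad\text{for all }s,\tilde s,a .$$

*Then, for $\beta=\infty$,*

$$d(\Phi_t)\le\gamma_0^{-r}e^{-c\rho(\lambda-\rho)t},$$

*where $c>0$ depends only on the law of $(s,a)$ and on $\sigma$.*

A finely sampled system $f(s,a)=s+\tau F(s,a)$ has $\lambda=1-\tau\operatorname{Lip}(F)$. The condition $\lambda>\rho$ cannot simply be dropped. For $r=k=1$, one action, $s\sim\mathcal N(0,\sigma^2)$ and $f(s)=\lambda s$, the dynamics give

$$\dot Z=\sigma^2(\lambda-\rho)\big(\lambda Z^2+\rho(1-Z^2)\big)Z(1-Z^2),$$

so the state is lost when $0<\lambda<\rho$.

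**Reward and value heads.** Attach finitely many further heads to the encoder, each with an optimal predictor and a stop-gradient target. Suppose the conditional mean of each target given $(x,a)$ is a function $g_t(s,a)$ that obeys the derivative bounds of Assumption 2 uniformly in $t$. Lemma 2 applies to each head, so each adds a bounded positive semidefinite matrix to $J_t$. Along any solution, the monotonicity and convergence in Theorems 1 and 2 then hold with the same proofs, even if the additional targets never converge.

## 5. Tabular self-predictive learning without symmetry

We now take $n$ one-hot states, sampled uniformly, so that the encoder is an arbitrary function of the state. Action $a$ is chosen with probability $\pi_a>0$, has transition matrix $P_a$, and has its own linear predictor. Up to a time scale, the dynamics from an orthonormal initialization are

$$M_a=\Phi^TP_a\Phi,\qquad \dot\Phi=\sum_a\pi_a(I-\Phi\Phi^T)P_a\Phi M_a^T. \tag{2}$$

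With one action this is the ODE of Tang et al. (2022). With several it is the action-conditional ODE of Khetarpal et al. (2024). The excess prediction error is

$$\mathcal R(\Phi)=\sum_a\pi_a\|P_a\Phi-\Phi M_a\|_F^2 .$$

### 5.1 Wide representations converge

Let $\mathcal U$ be the sum of the column spaces of the $P_a$, and let $r=\dim\mathcal U$. Angles and $\gamma_0$ now refer to $\mathcal U$. Let $\mathcal W$ be the sum of their column and row spaces. In a block MDP with $S$ latent states, $r\le S$ and $\dim\mathcal W\le2S$.

**Theorem 5.** *For arbitrary matrices $P_a$ and almost every orthonormal $\Phi_0$:*

1. *If $k\ge r$, every principal angle is non-increasing, $\int_0^\infty\mathcal R(\Phi_t)\,dt\le\frac r2\log\frac1{\gamma_0}$, and $\mathcal R(\Phi_t)\to0$.*
2. *If $k\ge\dim\mathcal W$, then $\Phi_t$ converges exponentially fast, and the span of its limit contains $\mathcal U$.*

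In the second case, $P_aV$ is linear in the learned features for every function $V$. Hence so is the difference between the action-value function and the immediate reward, for every reward and policy.

### 5.2 Narrow representations can simulate arbitrary dynamics

**Theorem 6.** *Let $X$ be a continuous vector field on the closed unit ball of $\mathbb R^\ell$ that points strictly inward on the boundary, and let $\varepsilon>0$. There is a width $k$ such that, for all $n\ge r>k$, there exist*

- *an $n\times n$ doubly stochastic matrix $P$ of rank $r$, with positive entries and equal row and column spaces,*
- *an open set $\Omega$ of orthonormal encoders that is forward invariant under (2) with the single matrix $P$,*
- *a smooth map $h$ from $\Omega$ onto the open ball, and a constant $c>0$,*

*such that every trajectory starting in $\Omega$ satisfies*

$$\Big|c\,\frac{d}{dt}h(\Phi_t)-X(h(\Phi_t))\Big|<\varepsilon\qquad\text{for all }t\ge0 .$$

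*The same $\Omega,h,c$ work for all matrices sufficiently close to $P$.*

The field $X$ may be chaotic. It may also have an attracting cycle. In that case, for small $\varepsilon$, an open set of trajectories stays in a region where $X\neq0$ and never converges.

For these chains $\mathcal W=\mathcal U$. Taking $r=k+1$, Theorem 5 shows that adding **one** dimension to the representation gives exponential convergence on the same chain.

## 6. Prior work

**Dynamics of self-prediction.** The two-timescale model and its conservation law are due to Tang et al. (2022). Tian et al. (2021) and Ni et al. (2024) give related invariants. For doubly stochastic chains, Tang et al. obtain a monotone objective by adding a second encoder and a backward predictor. Khetarpal et al. (2024) treat symmetric per-action transitions, and Bagatella et al. (2025) treat temporal-difference targets. Voelcker et al. (2024) study stationary points for real-diagonalizable chains. Senge (2026, §10.37.5) reports results on the limit for symmetric chains. Arbel et al. (2026) prove convergence to an equilibrium for nonparametric encoders with a symmetrized objective and a regularized linear predictor. In their model the collapsed equilibrium is stable. All of these analyses use linear predictors.

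**Identifiability of world models.** Klindt et al. (2026) and Zhang et al. (2026) characterize optima of latent prediction objectives for Gaussian latent systems, under an explicit constraint on the law of the representation. Our results concern training without such a constraint, and allow nonlinear, non-Gaussian latent systems. Their encoder class is more general than that of Theorem 2.

**Supervised subspace learning.** The closest techniques come from problems with fixed labels. Bietti et al. (2023) prove global convergence of a two-timescale gradient flow for Gaussian multi-index regression by tracking subspace correlations. Li and Ruan (2025) show that the weights on Gaussian noise variables decrease along a gradient flow for kernel learning, and prove subsequential convergence to stationary points. Our contraction of $N_t$ is the same kind of effect. Here the labels are produced by the encoder and could themselves collapse, and there is no decreasing loss to rely on.

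**Complexity of learning dynamics.** Le Lan et al. (2023) give a chain on which temporal-difference representation learning rotates. Andrade et al. (2021) prove a universality result for learning in games. The proof of Theorem 6 uses two classical devices: fast variables that track monomials, and periodic averaging.

## 7. Conclusion

In the models studied here, self-prediction contracts the encoder's weights on unpredictable inputs, while a fast predictor preserves its Gram matrix. With enough width, these two facts lead to recovery of the latent state. Without enough width, the tabular dynamics admit no general convergence theorem.

Our results allow either a nonlinear predictor with a linear encoder and Gaussian distractors, or an arbitrary tabular encoder with a linear predictor. Training a nonlinear encoder and a nonlinear predictor together remains open. We have not optimized the polynomial bounds.

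## References

- Andrade, G. P., Frongillo, R., Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. arXiv:2103.03405.
- Arbel, M., Terver, B., Ponce, J. (2026). PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671.
- Bagatella, M., et al. (2025). TD-JEPA: Latent-predictive representations for zero-shot reinforcement learning. arXiv:2510.00739.
- Bietti, A., Bruna, J., Pillaud-Vivien, L. (2023). On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793.
- Grill, J.-B., et al. (2020). Bootstrap your own latent. NeurIPS.
- Khetarpal, K., et al. (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
- Klindt, D., LeCun, Y., Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Le Lan, C., et al. (2023). Bootstrapped representations in reinforcement learning. arXiv:2306.10171.
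- Li, Y., Ruan, F. (2025). Gradient flow in the kernel learning problem. arXiv:2506.08550.
- Ni, T., et al. (2024). Bridging state and history representations: Understanding self-predictive RL. ICLR.
- Schwarzer, M., et al. (2021). Data-efficient reinforcement learning with self-predictive representations. ICLR.
- Senge, S. (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
- Tang, Y., et al. (2022). Understanding self-predictive learning for reinforcement learning. arXiv:2212.03319.
- Tian, Y., Chen, X., Ganguli, S. (2021). Understanding self-supervised learning dynamics without contrastive pairs. ICML.
- Voelcker, C., Kastner, T., Gilitschenski, I., Farahmand, A. (2024). When does self-prediction help? arXiv:2406.17718.
- Zhang, X., et al. (2026). On the identifiability of controlled world models. arXiv:2607.22430.

# Appendices

## A. Derivation of the learning dynamics

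In Appendices A and B, constants $c,C>0$ may change between lines and depend only on the law of $(s,a,s')$ and on $\sigma$. For matrices, $\|\cdot\|$ is the operator norm, and $\sigma_{\min}$ is the $r$-th singular value of an $r\times k$ matrix. For random vectors, $\|\cdot\|_2$ is the $L^2$ norm.

We use three standard facts:

- Gaussian integration by parts: $\mathbb E[\xi_iF(\xi)]=\mathbb E[\partial_iF(\xi)]$.
- The Gaussian Poincaré inequality: $\operatorname{Var}F(\xi)\le\mathbb E|\nabla F(\xi)|^2$.
- Polynomials are dense in $L^2$ of any finite measure with a finite exponential moment.

Let $\bar Z$ be the top $r$ rows of $\Psi$, and let $\mathcal K=\{(\Phi,\Psi):\frac12I\preceq\Phi^T\Phi\preceq2I,\ \|\Psi\|\le2\}$. Define

$$g=\mathbb E[\Psi^Tx'\mid x,a]=\bar Z^Tf(s,a),\qquad m(z,a)=\mathbb E[f(s,a)\mid z,a].$$

The optimal predictor is $p=\bar Z^Tm$, and the encoder moves with velocity

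$$v(\Phi,\Psi)=\mathbb E\big[x\,(g-p)^T\nabla p\big].$$

**Lemma 1.** *For $\Phi$ of full column rank, $m$ is smooth in $(z,\Phi)$, with derivatives of polynomial growth in $z$, and $v$ is smooth. On $\mathcal K$, $\sup_{z,a}\|\nabla m\|_F\le C$.*

*Proof.* Put $\Sigma=\operatorname{diag}(\Gamma,\sigma^2I)$. Under the reference law $\tilde x\sim\mathcal N(0,\Sigma)$, the state given $z$ is distributed as $Kz+S$. Here $K=\Gamma Z(\Phi^T\Sigma\Phi)^{-1}$, and $S$ is the first block of $(I-\Sigma\Phi(\Phi^T\Sigma\Phi)^{-1}\Phi^T)\tilde x$. We have $\operatorname{Cov}S\preceq\Gamma$, and $\|K\|\le C$ on $\mathcal K$. Bayes' formula gives

$$m(z,a)=\frac{\mathbb E_S\big[f(Kz+S,a)\,e^{w_a(Kz+S)-w_a(Kz)}\big]}{\mathbb E_S\big[e^{w_a(Kz+S)-w_a(Kz)}\big]} .$$

The weight lies between $e^{-C|S|}$ and $e^{C|S|}$. We may therefore differentiate under the integral, which gives the smoothness and growth claims.

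Under the tilted law of $S$, we have $\nabla m=(\mathbb E\nabla f+\operatorname{Cov}(f,\nabla w_a))K$. This is bounded, since $f$ and $w_a$ are Lipschitz and the tilted mean of $|S|$ is bounded. ∎

Define $J=\mathbb E[\nabla p^T\nabla p]$ and

$$\mathcal D=\sigma^2\operatorname{tr}(NJN^T),\qquad \mathcal D_0=\mathbb E\big\|\partial_\xi\,m(\Phi^Tx,a)\big\|_F^2 .$$

Since $\mathcal D=\mathbb E\|\bar Z^T\partial_\xi m\|_F^2$, we have

$$\mathcal D\ge\sigma_{\min}(\bar Z)^2\,\mathcal D_0. \tag{3}$$

**Lemma 2.** *Write $v=\binom{v_1}{v_2}$ in the same blocks as $\Phi$. Then $\Phi^Tv=0$ and $v_2=-\sigma^2NJ$. On $\mathcal K$,*

$$\operatorname{tr}J\le C,\qquad\|v\|_F\le C,\qquad\sigma_{\min}(Z)^2\|v\|_F^2\le C\mathcal D .$$

*Proof.* Since $\mathbb E[g-p\mid z,a]=0$, we have $\Phi^Tv=\mathbb E[z(g-p)^T\nabla p]=0$.

Given $(s,a)$, the vector $g$ is constant and $z=Z^Ts+\sigma N^T\xi$. Integration by parts in $\xi$ gives

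$$v_2=\sigma^2N\,\mathbb E\Big[-\nabla p^T\nabla p+\sum_l(g_l-p_l)\nabla^2p_l\Big].$$

The sum has mean zero because $\nabla^2p_l$ is a function of $(z,a)$.

Lemma 1 bounds $\operatorname{tr}J$, $v_2$ and $v_1=\mathbb E[s(g-p)^T\nabla p]$. Finally, $\|v_2\|_F^2\le\sigma^2\|J\|\mathcal D$, and $Z^Tv_1=-N^Tv_2$ gives $\sigma_{\min}(Z)\|v_1\|_F\le\sqrt2\|v_2\|_F$. ∎

## B. Proofs for the nonlinear predictor

### B.1 Proof of Theorem 1

By Lemmas 1 and 2, a local solution exists and conserves $\Phi^T\Phi$. The target is an average of past encoders, so $\|\Psi_t\|\le1$ and the solution is global. Lemma 2 gives the equation for $N$, and so

$$\tfrac{d}{dt}NN^T=-2\sigma^2NJN^T\preceq0 .$$

Every singular value of $N$ is therefore non-increasing. Hence every eigenvalue of $Z^TZ=I-N^TN$ is non-decreasing. ∎

### B.2 A lower bound on the rate of contraction

**Lemma 3.** *Under Assumptions 1–3 there is an integer $q\ge1$ such that $\mathcal D_0\ge c\,\gamma(\Phi)^{q-1}d(\Phi)$ for every $\Phi$ of full column rank with $\gamma(\Phi)>0$.*

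*Proof.* Both sides depend only on $\operatorname{span}\Phi$, so we may use the principal vectors as a basis. Then there are an orthonormal basis $(u_i)$ of $\mathbb R^r$ and independent standard Gaussians $\omega_i$ such that

$$z_i=\cos\theta_i\,\langle u_i,s\rangle+\sigma\sin\theta_i\,\omega_i\qquad(i\le r).$$

The other coordinates of $z$ are independent noise. Conditioning on $z$ is thus equivalent to conditioning on

$$y=s+\Xi\omega,\qquad \Xi=\sigma\sum_i\tan\theta_i\,u_iu_i^T,\qquad\omega\sim\mathcal N(0,I_r). \tag{4}$$

Therefore $m=m_\Xi(y,a)$ and $\mathcal D_0=\mathbb E\|\nabla m_\Xi(y,a)\,\Xi\|_F^2$, where

$$m_\Xi(y,a)=\frac{\mathbb E_{\omega'}[f(y-\Xi\omega',a)\,\mu_a(y-\Xi\omega')]}{\mathbb E_{\omega'}[\mu_a(y-\Xi\omega')]},\qquad \omega'\sim\mathcal N(0,I_r).$$

By dominated convergence, $m_\Xi$ and $\nabla m_\Xi$ are jointly continuous in $(y,\Xi)$, and $m_0=f$.

*Small angles.* There are $b,c>0$ such that $\mathbb E|\nabla m_\Xi(y,a)u|^2\ge c$ whenever $\|\Xi\|\le b$ and $|u|=1$. Otherwise, take sequences $\Xi\to0$ and $u\to u_*$ along which this quantity tends to zero. Fatou's lemma gives $\mathbb E|\partial_{u_*}f|^2=0$, contrary to Assumption 3. Hence for $\|\Xi\|\le b$,

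$$\mathcal D_0\ge c\sum_i\tan^2\theta_i\ge c\,d(\Phi).$$

*Large angles force a prediction error.* Suppose $\|\Xi\|>b$, and put $\mathcal E=\|f-m\|_2^2$. For a unit vector $u$, define

$$e(u)=\mathbb E\big|f(s,a)-m_{buu^T}(s+buu^T\omega,a)\big|^2 .$$

Since $\Xi^2\succeq b^2u_ru_r^T$, the observation $y$ can be produced by adding independent noise to $s+bu_ru_r^T\omega$. Thus $\mathcal E\ge e(u_r)$.

If $e(u)=0$, continuity and full support give $f(s,a)=m_{buu^T}(s+tu,a)$ for all $s,t,a$. Then $f$ is constant along $u$, which is excluded. By Fatou's lemma, $e$ is lower semicontinuous, so it has a positive minimum $e_0$ on the sphere. We conclude that $\mathcal E\ge e_0$.

*A prediction error forces sensitivity to the distractors.* Choose polynomials $\tilde f(\cdot,a)$ with $\|f-\tilde f\|_2^2\le e_0/4$, and let $q-1$ bound their degrees. With $\mathrm i=\sqrt{-1}$, put

$$\psi(y,a)=\mathbb E_{\omega'}\tilde f(y+\mathrm i\,\Xi\omega',a).$$

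This function is real, by the symmetry of $\omega'$. Every nonconstant monomial in $\omega+\mathrm i\omega'$ has mean zero, so $\mathbb E[\psi\mid s,a]=\tilde f(s,a)$. Also

$$\|\tilde f-\psi\|_2^2\le\|\psi\|_2^2\le C(1+\|\Xi\|)^{2(q-1)}\le C\gamma^{-(q-1)} .$$

Let $\bar m=\mathbb E[m\mid s,a]$. The residual $f-m$ is orthogonal to all functions of $(y,a)$, while $\tilde f-\psi$ is orthogonal to all functions of $(s,a)$. Using $L^2$ inner products,

$$\begin{aligned}\mathcal E=\langle f-m,f-\psi\rangle&=\langle f-m,f-\tilde f\rangle+\langle\bar m-m,\tilde f-\psi\rangle\\&\le\tfrac12\mathcal E+C\gamma^{-(q-1)/2}\,\|m-\bar m\|_2 .\end{aligned}$$

The Poincaré inequality, applied given $(s,a)$, yields $\|m-\bar m\|_2^2\le\mathcal D_0$. So $\mathcal D_0\ge c\,e_0^2\gamma^{q-1}$. Since $d\le r$, the lemma follows. ∎

### B.3 Proof of Theorem 2

Write $d_t=d(\Phi_t)$ and $\gamma_t=\gamma(\Phi_t)$. Theorem 1 gives $\dot d_t=-2\mathcal D_t$ and $\gamma_t\ge\gamma_0$. Hence $\int_0^\infty\mathcal D_t\,dt\le r/2$, and Lemma 2 gives $\int_0^\infty\|\dot\Phi_t\|_F^2\,dt\le C/\gamma_0$.

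The lag $\Delta=\Phi-\Psi$ vanishes if $\beta=\infty$. Otherwise $\Delta_t=\int_0^te^{-\beta(t-t')}\dot\Phi_{t'}\,dt'$, and Young's convolution inequality gives

$$\int_0^\infty\|\Delta_t\|_F^2\,dt\le C\beta^{-2}\gamma_0^{-1}.$$

Call $t$ *good* if $\|\Delta_t\|\le\sqrt{\gamma_0}/2$. The other times have total measure at most $C\beta^{-2}\gamma_0^{-2}$. At a good time, $\sigma_{\min}(\bar Z_t)\ge\sqrt{\gamma_t}/2$, so (3) and Lemma 3 give

$$\dot d_t\le-c\,\gamma_t^{\,q}\,d_t .$$

At all times $\dot d_t\le0$. After $C\gamma_0^{-q}$ units of good time we have $d_t\le\frac12$, and hence $\gamma_t\ge\frac12$. A further $C\log(1/\varepsilon)$ units give $d_t\le\varepsilon$. This proves the time bound.

In particular $d_t$ decays exponentially. By Lemma 2, $\int_t^{t+1}\|\dot\Phi\|_F\le(Cd_t/\gamma_0)^{1/2}$, so the path has finite length. Thus $\Phi_t$ converges, and its moving average $\Psi_t$ has the same limit. There $d=0$, so $s=Z_\infty z$ and $m(z,a)=f(Z_\infty z,a)$.

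Finally, the span of a uniformly random $\Phi_0$ can be taken to contain the span of an $n\times r$ standard Gaussian matrix $G$. If $G_1$ is its top $r\times r$ block, then $\gamma_0\ge\sigma_{\min}(G_1)^2/\|G\|_F^2$. The numerator is almost surely positive and its law does not depend on $n$. The denominator has mean $nr$. Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 3

Put $\tau=\eta T\in[R^{q+5},2R^{q+5}]$, $\kappa=R^{-q-8}$ and $E_t=\hat v_t-v(\Phi_t,\Psi_t)$. We take $C_*$ large enough that $\eta\le\kappa$ and that $R$ absorbs the constants below.

*The error in one step.* Condition on the past and on $\hat p_t$, and suppose $(\Phi_t,\Psi_t)\in\mathcal K$. The function $h=\hat p_t-p$ is Lipschitz, with $\|h\|_2\le\sqrt2\,\delta$. We have

$$\mathbb E E_t=\mathbb E[x(g-p)^T\nabla h]-\mathbb E[x\,h^T\nabla\hat p_t].$$

The second term has Frobenius norm at most $C\sqrt n\,\Lambda\delta$.

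For the first, let $b_j$ be column $j$ of $\Phi_t(\Phi_t^T\Phi_t)^{-1}$, so that $|b_j|\le\sqrt2$. Then $\partial_jh$ is the derivative of $x\mapsto h(\Phi_t^Tx,a)$ along $b_j$. Let $\nu_a(x)$ be the density of $(x,a)$. By integration by parts, entry $(i,j)$ of the first term is

$$-\mathbb E\big\langle h,\ \partial_{b_j}\big(x_i(g-p)\big)+x_i(g-p)\,\partial_{b_j}\log\nu_a\big\rangle .$$

The function $g-p$ is $C$-Lipschitz in $x$. Each fixed moment of $x_i$, $g-p$ and $\partial_{b_j}\log\nu_a$ is bounded by a constant. So the entry is at most $C\delta$ in absolute value, and $\|\mathbb EE_t\|_F\le Cn(1+\Lambda)\delta\le\kappa/2$.

Since $\|\hat p_t\|_2\le C$, the Lipschitz bound gives $|\hat p_t(z,a)|\le C(1+\Lambda\sqrt n)+\Lambda|z|$. One sampled gradient therefore has second moment at most $Cn^2(1+\Lambda)^4$. By Chebyshev's inequality, $\|E_t\|_F>\kappa$ with conditional probability at most $\alpha/T$.

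So, with probability at least $1-\alpha$, we have $\|E_t\|_F\le\kappa$ at every step that starts in $\mathcal K$. We work on this event.

*The errors add without being amplified.* At such a step, Lemma 2 gives

$$\|\Phi_{t+1}^T\Phi_{t+1}-\Phi_t^T\Phi_t\|\le C\eta\kappa,\qquad \big\|N_{t+1}-N_t(I-\eta\sigma^2J_t)\big\|_F\le\eta\kappa .$$

Because $\|I-\eta\sigma^2J_t\|\le1$, each singular value of $N$ grows by at most $\eta\kappa$ per step. Also $\Psi_t$ is a convex combination of encoders, and $\tau\kappa\le2R^{-3}$. By induction, all iterates lie in $\mathcal K$ and $\|\Phi_t^T\Phi_t-I\|\le CR^{-3}$.

Orthonormalizing $\Phi_t$ changes it by at most $CR^{-3}$ in operator norm. Hence, for $t'\le t$,

$$\sin^2\theta_i(\Phi_t)\le\sin^2\theta_i(\Phi_{t'})+CR^{-3}.$$

It follows that

$$\gamma(\Phi_t)\ge\frac{\gamma_0}2,\qquad\sigma_{\min}(Z_t)^2\ge\frac{\gamma_0}2,\qquad d(\Phi_T)\le\min_{t<T}d(\Phi_t)+\frac\varepsilon2. \tag{5}$$

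*Progress.* We have $\|N_{t+1}\|_F^2\le\|N_t\|_F^2-2\eta\mathcal D_t+C\sqrt n\,\eta\kappa$ and $\|N_T\|_F^2\ge k-r-CnR^{-3}$. Summing gives $\sum_t\eta\mathcal D_t\le C$. By Lemma 2 and (5), $\sum_t\eta\|\hat v_t\|_F^2\le C/\gamma_0$.

The lag satisfies $\Delta_{t+1}=(1-\eta\beta)(\Delta_t+\eta\hat v_t)$, so Young's inequality gives $\sum_t\eta\|\Delta_t\|_F^2\le C\beta^{-2}\gamma_0^{-1}$. At most $CR^4/\eta\le T/2$ steps therefore have $\|\Delta_t\|^2>\gamma_0/8$.

At every other step, $\sigma_{\min}(\bar Z_t)^2\ge\gamma_0/8$. There, (3) and Lemma 3 give $\mathcal D_t\ge c\gamma_0^qd(\Phi_t)$. Hence $\min_{t<T}d(\Phi_t)\le C\gamma_0^{-q}/\tau\le\varepsilon/2$, and (5) finishes the proof. ∎

### B.5 Proof of Theorem 4

Put $f_\rho=f-\rho s$ and $m_\rho=\mathbb E[f_\rho\mid z,a]$. The target has conditional mean $\rho z+Z^Tf_\rho$, so $p=\rho z+Z^Tm_\rho$ and

$$\dot\Phi=v^\rho+\rho\,\mathbb E[x(f_\rho-m_\rho)^T]Z .$$

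Here $v^\rho$ is the field $v(\Phi,\Phi)$ of Appendix A with $f_\rho$ in place of $f$. Both terms are smooth and are annihilated by $\Phi^T$, so the solution is global and orthonormal.

Let $Q=\det(ZZ^T)=\prod_i\cos^2\theta_i$. By Theorem 1, the derivative of $\log Q$ along $v^\rho$ is nonnegative. Let $\tilde s$ be an independent copy of $s$ given $(z,a)$, and let $\hat s=\mathbb E[s\mid z,a]$. Then

$$\begin{aligned}\tfrac d{dt}\log Q\ \ge\ 2\rho\,\mathbb E\langle s,f_\rho-m_\rho\rangle&=\rho\,\mathbb E\langle s-\tilde s,f_\rho(s,a)-f_\rho(\tilde s,a)\rangle\\&\ge2\rho(\lambda-\rho)\,\mathbb E|s-\hat s|^2 .\end{aligned}$$

We bound the last term by the van Trees argument. For $\theta_i>0$, moving $(s,\omega)$ in the direction $(u_i,-u_i/(\sigma\tan\theta_i))$ leaves $y$ in (4) fixed. Integration by parts in that direction gives

$$1=-\mathbb E\Big[\langle u_i,s-\hat s\rangle\Big(\partial_{u_i}\log\mu_a(s)+\frac{\langle u_i,\omega\rangle}{\sigma\tan\theta_i}\Big)\Big].$$

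By Cauchy–Schwarz, $\mathbb E\langle u_i,s-\hat s\rangle^2\ge(C+\sigma^{-2}\cot^2\theta_i)^{-1}\ge c\sin^2\theta_i$.

Since $d\ge1-Q$, we obtain $\dot Q\ge c\rho(\lambda-\rho)Q(1-Q)$. So $Q^{-1}-1$ decays at rate at least $c\rho(\lambda-\rho)$. The claim follows from $d\le Q^{-1}-1$ and $Q_0\ge\gamma_0^r$. ∎

## C. Proofs for the tabular dynamics

Put $\Pi=\Phi\Phi^T$ and $H=\sum_a\pi_aP_a\Pi P_a^T\succeq0$. Equation (2) reads $\dot\Phi=(I-\Pi)H\Phi$. It preserves orthonormality and induces the flow

$$\dot\Pi=(I-\Pi)H\Pi+\Pi H(I-\Pi) \tag{6}$$

on subspaces. Also $\mathcal R=\operatorname{tr}((I-\Pi)H)$.

Suppose $W$ has orthonormal columns whose span contains $\mathcal U$. Then $(I-WW^T)H=0$, so $N=(I-WW^T)\Phi$ satisfies

$$\dot N=-N\,\Phi^TH\Phi. \tag{7}$$

As in B.1, every eigenvalue of $W^T\Pi W$ is then non-decreasing.

### C.1 Proof of Theorem 5

Let $U$ be an orthonormal basis of $\mathcal U$, and put $G=U^T\Pi U$ and $S=U^THU\succeq0$. If $k\ge r$, then $G_0\succ0$ for almost every initialization. By (7), the angles are non-increasing and $G_t\succ0$ for all $t$. Since $H=USU^T$, equation (6) gives

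$$\dot G=(I-G)SG+GS(I-G),\qquad\tfrac d{dt}\log\det G=2\operatorname{tr}\big(S(I-G)\big)=2\mathcal R .$$

Now $\det G_t\le1$ and $\det G_0\ge\gamma_0^r$, which proves the integral bound. The function $t\mapsto\mathcal R(\Phi_t)$ is Lipschitz and integrable, so it tends to zero.

Suppose $k\ge\dim\mathcal W$, and let $W$ be an orthonormal basis of $\mathcal W$. For almost every initialization, (7) gives a constant $c_1>0$ with $W^T\Pi_tW\succeq c_1I$ for all $t$. Since $P_a=P_aWW^T$,

$$S_t\succeq c_1\sum_a\pi_aU^TP_aP_a^TU\succeq c_2I$$

for some $c_2>0$. The matrix $Y=G^{-1}-I\succeq0$ obeys $\dot Y=-SY-YS$. Therefore

$$\|(I-\Pi_t)U\|_F^2\le\operatorname{tr}Y_t\le e^{-2c_2t}\operatorname{tr}Y_0 .$$

So $\dot\Phi=(I-\Pi)USU^T\Phi$ decays exponentially, and the limiting span contains $\mathcal U$. ∎

### C.2 Proof of Theorem 6

For a vector field $Y$, write $YF$ for the derivative of a function $F$ along $Y$. Say that $Y$ *simulates* $X$ if, on some open set, there are smooth functions $I_1,\dots,I_b$, a smooth map $h$ and a constant $c>0$ such that:

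- the set $K=\{I_j\le0\text{ for all }j\}$ is compact, and $h$ maps it into the closed ball;
- $h$ maps $\Omega=\{I_j<0\text{ for all }j\}$ onto the open ball;
- $YI_j<0$ on $K\cap\{I_j=0\}$, and $|c\,Yh-X\circ h|<\varepsilon$ on $K$.

The set $\Omega$ is then forward invariant. Simulation is preserved by changes of coordinates and by positive rescaling of time. By compactness, it is also preserved by perturbations of $Y$ that are small on $K$. It suffices to find $P$ for which (6) simulates $X$.

**Step 1: a quadratic system with a rotational symmetry.** Translate the ball to have center $(2,\dots,2)$. By the Weierstrass theorem, there are real coefficients such that

$$\tilde X_i(h)=2h_i\sum_{|\alpha|\le m}c_{i\alpha}h^\alpha$$

defines a field within $\varepsilon/2$ of $X$ that points strictly inward. Introduce complex variables $w_\alpha$ for multi-indices with $1\le|\alpha|\le m+1$. Put $w_0=1$ and $\zeta_i=w_{e_i}$. For each $\alpha$, fix an index $j$ with $\alpha_j>0$. Define $\dot w=W(w)$ by

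$$\dot\zeta_i=\sum_{|\alpha|\le m}c_{i\alpha}w_{\alpha+e_i}\overline{w_\alpha},\qquad \dot w_\alpha=\lambda\,(\zeta_jw_{\alpha-e_j}-w_\alpha)\quad(|\alpha|\ge2).$$

Let $h_i=|\zeta_i|^2$ and $E_\alpha=w_\alpha-\zeta^\alpha$. Define $K$ by requiring that $h$ lie in the ball and that $|E_\alpha|^2\le(\delta4^{|\alpha|})^2$ for $|\alpha|\ge2$.

When all $E_\alpha$ vanish, $\dot h=\tilde X(h)$. For small $\delta$, the conditions involving $h$ therefore hold on $K$, whatever the value of $\lambda$. Next,

$$\dot E_\alpha=\lambda(\zeta_jE_{\alpha-e_j}-E_\alpha)-\tfrac d{dt}\zeta^\alpha ,$$

and the last term is bounded on $K$ independently of $\lambda$. On the face $|E_\alpha|=\delta4^{|\alpha|}$ we have $|\zeta_jE_{\alpha-e_j}|\le|E_\alpha|/2$, because $|\zeta_j|<2$. For large $\lambda$, $|E_\alpha|$ strictly decreases on this face. Thus $W$ simulates $X$.

The numbers $\omega_\alpha=\sum_j\alpha_j(m+2)^{j-1}$ are distinct positive integers. Let $\mathsf R=\operatorname{diag}(\mathrm i\omega_\alpha)$. The functions $h$ and $|E_\alpha|$ are invariant under $e^{t\mathsf R}$, and $W_\alpha(e^{t\mathsf R}w)=e^{\mathrm i\omega_\alpha t}W_\alpha(w)$.

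**Step 2: reduction to one scalar nonlinearity.** Put

$$u(w)=2\operatorname{Re}\sum_\alpha W_\alpha(w)+C_0|w|^2 .$$

This is a real quadratic polynomial with no constant term. Choose $C_0$ so that its quadratic part is positive definite. Let $F(w)$ have every component equal to $u(w)$. The frequencies are distinct and positive, so

$$\frac1{2\pi}\int_0^{2\pi}e^{-t\mathsf R}F(e^{t\mathsf R}w)\,dt=W(w).$$

Define

$$\chi(w)=\frac1{2\pi}\int_0^{2\pi}t\,e^{-t\mathsf R}(F-W)(e^{t\mathsf R}w)\,dt .$$

Integration by parts in $t$ gives $\nabla\chi\,\mathsf Rw-\mathsf R\chi=F-W$. On any fixed ball and for large $\nu$, the change of variables $\tilde w=w-\chi(w)/\nu$ therefore turns

$$\dot w=\nu\mathsf Rw+F(w)\qquad\text{into}\qquad\dot{\tilde w}=\nu\mathsf R\tilde w+W(\tilde w)+O(1/\nu).$$

The rotation term annihilates $h$ and all $I_j$. So this system simulates $X$ for large $\nu$, with $K$ bounded uniformly in $\nu$.

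Let $k-1$ be its real dimension. Choose real linear coordinates $y$ in which the quadratic part of $u$ is $|y|^2$. The system becomes

$$\dot y=Ly-b\,|y|^2. \tag{8}$$

The vector $b$ does not depend on $\nu$, and $\|L^{-1}\|=O(1/\nu)$ because $\mathsf R$ is invertible. Fix $\nu$ so that also $|y^TL^{-1}b|<\frac12$ on $K$.

**Step 3: realization by hyperplanes.** Consider (6) for a single square matrix $A$, on hyperplanes $v^\perp$. For unit $v$ it gives $\dot v=-\Pi A\Pi A^Tv$. Adding multiples of $v$ does not affect the hyperplane, so we may use the homogeneous equation

$$\dot v=-A\varrho,\qquad\varrho=A^Tv-\vartheta v,\qquad\vartheta=v^TAv/|v|^2. \tag{9}$$

Take

$$A=\begin{pmatrix}\mu&0\\ \mu b&L\end{pmatrix}\in\mathbb R^{k\times k},\qquad v=(1,\,y/\mu).$$

The lower block of $\varrho$ is $\varrho_1/\mu$, with $\varrho_1=L^Ty-\vartheta y$. Since $\varrho\perp v$, its first entry is $-y^T\varrho_1/\mu^2$. In the chart $y$, equation (9) becomes

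$$\dot y=\big(L-by^T+\mu^{-1}yy^T\big)(\vartheta y-L^Ty),\qquad\vartheta=\frac{\mu+b^Ty+\mu^{-2}y^TLy}{1+\mu^{-2}|y|^2}.$$

After division by $\mu$, this field converges to (8) uniformly on $K$ as $\mu\to\infty$. So it simulates $X$ for large $\mu$. Increasing $\mu$ if necessary, we also have on $K$

$$v^TA^{-1}v=\mu^{-1}(1-y^TL^{-1}b)+\mu^{-2}y^TL^{-1}y>0. \tag{10}$$

**Step 4: a transition matrix.** Fix $n\ge k+1$. Let $O\in\mathbb R^{n\times k}$ have orthonormal columns orthogonal to $\mathbf 1$, and set

$$P=\tfrac1n\mathbf 1\mathbf 1^T+\kappa\,OAO^T .$$

For small $\kappa>0$, this matrix is doubly stochastic with positive entries. Its row and column spaces both equal $\mathcal U=\operatorname{span}(\mathbf 1,O)$, of dimension $k+1$. On $\mathcal U$ it acts as $\bar A=\operatorname{diag}(1,\kappa A)$.

By (7), the hyperplanes of $\mathcal U$ form an invariant set for (6). Parametrize their normals by $\bar v=(\zeta,1,y/\mu)$, where $\zeta$ is now a real scalar. Uniformly for $y\in K$, equation (9) for $\bar A$ gives

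$$\dot\zeta=-\zeta\big(1+O(\kappa+\zeta^2)\big).$$

At $\zeta=0$, the field in $y$ is $\kappa^2$ times that of Step 3. Fix $\kappa$ small, and then add the constraint $\zeta^2\le\zeta_0^2$ with $\zeta_0$ small. The flow on hyperplanes of $\mathcal U$ now simulates $X$.

If $n>k+1$, extend $h$ and the $I_j$ to nearby $k$-dimensional subspaces by projecting those subspaces onto $\mathcal U$. Add the constraint $\|N\|_F^2\le\delta_0$, where $N$ is the component of $\Phi$ orthogonal to $\mathcal U$. For small $\delta_0$, the earlier strict inequalities persist by continuity.

It remains to check the new face. The compression of $\bar A$ to $\bar v^\perp$ is singular only if $\bar v^T\bar A^{-1}\bar v=0$, which (10) excludes. Hence $M=\Phi^TP\Phi$ is invertible throughout the new compact set when $\delta_0$ is small. By (7),

$$\tfrac d{dt}\|N\|_F^2=-2\|NM\|_F^2<0$$

on that face. This proves the theorem for $r=k+1$.

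For larger $r$, add to $P$ a small multiple of the orthogonal projection onto an $(r-k-1)$-dimensional subspace of $\mathcal U^\perp$. The result is positive and doubly stochastic, has rank $r$, and has equal row and column spaces. Simulation persists under this perturbation, and under every sufficiently small further perturbation of $P$. ∎
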